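# Compressed Sensing of Sparse Quantized Tensor Trains: The Extra Logarithm Is the Logarithm of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly sampled Walsh–Hadamard matrices need one more logarithmic factor of rows than Gaussian matrices to recover all $q$-sparse vectors of length $N=2^d$. We ask how much of this factor remains when the vectors also have quantized tensor train (QTT) rank at most $r$. For all $r\ge2$ and $2\le q\le N$, we prove that order
$$q\,\log N\,\log\min\{r,\ q,\ 2N/q\}$$
random rows are necessary and sufficient, both for the restricted isometry property at fixed distortion and for uniqueness of noiseless recovery. In particular, the threshold at bounded rank is $q\log N$. The upper bound replaces the quadratic rank dependence in a recent theorem of Shao by a logarithmic one. It also improves on the optimal bound for general sparse vectors whenever $\log r=o(\log\min\{q,N/q\})$. The proof combines entropic descent with the polynomial Freiman–Ruzsa theorem and the trellis structure of linear codes.

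## 1 Introduction

Let $N=2^d$, let $\mathbf H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix, and let $\mathbf S$ pick $m$ independent uniform coordinates. We consider the measurements
$$\mathbf y=\mathbf A\mathbf x^\star,\qquad \mathbf A=\sqrt{N/m}\;\mathbf S\mathbf H .$$
The matrix $\mathbf A$ has the restricted isometry property (RIP) with distortion $\varepsilon$ on a class of vectors if $\big|\|\mathbf A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\varepsilon\|\mathbf x\|_2^2$ throughout the class.

Writing indices in binary turns $\mathbf x$ into a tensor with $d$ modes of size two. The largest tensor-train (TT) rank of this tensor is the QTT rank of $\mathbf x$. Shao [15] studied vectors of QTT rank at most $r$ that are sums of $k$ interactions of order $s$. With $q=k2^s$, he proved the RIP for
$$m=O\big(q\,r^2\log N\,\log(rq\log N)\big).\tag{1.1}$$
The interaction model enters his proof only through $q$-sparsity. The estimate therefore holds on the larger class
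$$\Sigma_{q,r}=\{\mathbf x\in\mathbb R^N:\ |\operatorname{supp}\mathbf x|\le q,\ \text{QTT rank of }\mathbf x\le r\}.$$

Shao observed that (1.1) is not always better than the bounds that ignore the rank. This leaves a natural question: how many measurements does a rank constraint actually save? We show that the threshold for $\Sigma_{q,r}$ has order
$$m_*(q,r):=q\,d\,\log\min\{r,\ q,\ 2N/q\}.\tag{1.2}$$

Three lines of earlier work bear on this result.

**Sparse recovery.** For all $q$-sparse vectors, Rudelson and Vershynin [14] obtained the RIP with $O(q\log^4N)$ rows, and Haviv and Regev [8] with $O(q\log^2q\log N)$. Burstein, Iosevich and Krause [3] recently reached $O(q\log q\log(2N/q))$. This matches the lower bound of Błasiok, Lopatto, Luh, Marcinek and Rao [1], whose null vectors are indicators of subspaces of $\mathbb F_2^d$.

We use the entropic descent of [3], in which one relative-entropy potential pays for corrections at every amplitude. There, naming the row at which a correction occurs costs about $\log q$. Our main task is to reduce that cost to $\log r$. Our lower bound adapts the second-moment argument of [1].

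**Tensor recovery.** Rauhut, Schneider and Stojanac [12] proved RIP estimates for low TT rank under subgaussian maps and under Fourier maps with random sign flips. Trunschke, Nouy and Eigel [17] studied sparse low-rank tensor trains, which inherit the RIP from sparse vectors. The bounds in [12, 15] count TT parameters and are therefore polynomial in $r$.

**Codes and additive combinatorics.** If a sparse vector has many large Walsh coefficients, its support has large additive energy. The Balog–Szemerédi–Gowers theorem [13] and the polynomial Freiman–Ruzsa theorem [7] then locate much of the support in an affine subspace. We show that low QTT rank forces this subspace to have a narrow trellis in the sense of coding theory [9]. There are only $r^{O(d)}$ such subspaces, which explains the factor $d\log r$ in (1.2).

### 1.1 Contributions

- The RIP on $\Sigma_{q,r}$ holds with $O(m_*(q,r))$ rows (Theorem 5.1).
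- A matching lower bound holds for all parameters (Theorem 5.4), and uniqueness has the same threshold (Corollary 5.5).
- Every sparse QTT splits into pieces supported on cosets of small trellis width and a remainder whose transform is rarely large (Lemma 3.4).

### 1.2 Organization

Section 2 fixes notation and records two known tools. Section 3 describes the structure of sparse QTTs. Section 4 controls their sampled energy. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Assume $d\ge2$, $r\ge2$ and $2\le q\le N$. Coordinates are indexed by $G=\mathbb F_2^d$, with uniform probability measure $\mu$ and characters $\chi_\xi(z)=(-1)^{\xi\cdot z}$. For $h=\sum_\xi\hat h(\xi)\chi_\xi$, the *spectrum* of $h$ is the support of $\hat h$. Function norms $\|h\|_p$ refer to $\mu$, while $\|\hat h\|_1=\sum_\xi|\hat h(\xi)|\ge\|h\|_\infty$. Relative entropy is denoted by $\mathrm{KL}$.

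A vector has QTT rank at most $r$ if, at every cut $1\le j<d$, the matrix $(x(u,v))$ with $u\in\mathbb F_2^j$ and $v\in\mathbb F_2^{d-j}$ has rank at most $r$. Equivalently, $x(\xi)=\mathbf G_1(\xi_1)\cdots\mathbf G_d(\xi_d)$ with matrices of size at most $r\times r$ [10]. Since $\mathbf H$ acts invertibly on each mode, it preserves these ranks.

A *level* is a number $\eta\in\{1/2,1/4,\dots\}$. The function
$$\psi(t)=\tfrac13\big(\min(t^2,4)-\min(t^2,1)\big)$$
is $\frac43$-Lipschitz, vanishes for $|t|\le1$, and equals $1$ for $|t|\ge2$. For $|t|\le1$ and any level $\tau$,
$$\sum_{\eta\ge\tau}3\eta^2\psi(t/\eta)=(t^2-\tau^2)_+,\qquad \sum_\eta3\eta^2\psi(t/\eta)=t^2,\qquad \sum_\eta3\eta^2\mathbf 1_{|t|>\eta/2}\le16t^2.\tag{2.1}$$

### 2.2 Structured recovery model

Let $\mathfrak G$ consist of the functions $g=q^{-1/2}\sum_\xi x(\xi)\chi_\xi$ with $\mathbf x\in\Sigma_{q,r}$ a unit vector. Then $\|\hat g\|_1\le1$ and $\|g\|_2^2=1/q$. Let $\nu$ be the counting measure of the $m$ sampled points, with multiplicity, and put $M=m/q$. Then
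$$\|\mathbf A\mathbf x\|_2^2=\nu(g^2)/M.$$

The following conventions hold through Section 4.

- We fix $0<\varepsilon\le1/8$. Constants implied by $\lesssim$ depend only on $\varepsilon$.
- We let $\tau$ be the largest level at most $\tau_0/r^2$, where $\tau_0$ is sufficiently small in terms of $\varepsilon$. Implied constants do not depend on $\tau_0$.
- We assume $M\le d/\tau$. This restriction is removed in Section 5.
- The letter $Y$ denotes a nonnegative function of the samples with $\mathbb EY\lesssim1$. It may change from line to line and depend on numerical parameters such as $\eta$. It never depends on the signal, so inequalities containing $Y$ hold for all signals simultaneously.

### 2.3 Comparison of samples

For an integer $L\ge2$, let $\nu'$ count $(L-1)m$ further independent uniform points. The *pooled sample* is $\bar\nu=\nu+\nu'$.

A *prior* is a subprobability measure $P$ on countably many functions $G\to[0,1]$, allowed to depend on $\bar\nu$ only. We use randomized functions $F$, whose laws may depend on the signal and the samples. We write $\mathsf E$ for expectation over this auxiliary randomness and put $\operatorname{cost}(F)=\mathrm{KL}(\text{law of }F\,\|\,P)$.

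When $F$ is decoded from a description, its cost is at most the relative entropy of that description from its prior. This in turn is at most the expected *length*, meaning the logarithm of the reciprocal prior weight.

The next lemma is a form of the transductive PAC-Bayes inequality; see Catoni [4].

**Lemma 2.1 (Comparison).** Fix a prior. The following hold simultaneously for all randomized $F$.

(a) If $L=2$, then $|\mathsf E(\nu-\nu')(F)|\le\varepsilon\,\mathsf E\bar\nu(F)+10\varepsilon^{-1}(\operatorname{cost}(F)+Y)$.

(b) If $L\ge8$, then $\mathsf E\nu(F)\le\mathsf E\nu'(F)+2(\operatorname{cost}(F)+Y)/\log L$.

In addition, for any deterministic family $\mathfrak D$ of subsets of $G$,

(c) $\bar\nu(D)\le2Lm\,\mu(D)+\log|\mathfrak D|+Y$ for all $D\in\mathfrak D$.

*Proof.* Generate an $m\times L$ array of independent uniform points, and form $\nu$ by choosing a uniform entry from each row. Condition on the array, which fixes $P$.

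Let $X(F)=\nu(F)-b\nu'(F)$. By convexity, a row on which $F$ sums to $S$ contributes to $\mathbb Ee^{\lambda X(F)}$ a factor at most
$$e^{-\lambda bS}\Big(1+\frac SL\big(e^{\lambda(1+b)}-1\big)\Big).$$
This is at most $1$ if $e^{\lambda(1+b)}-1\le\lambda bL$. In that case $Y=\log_+\sum_FP(F)e^{\lambda X(F)}$ has mean at most $1$, and the variational inequality for relative entropy gives $\lambda\,\mathsf EX(F)\le\operatorname{cost}(F)+Y$.

For (a), take $b=1+\varepsilon$ and $\lambda=\varepsilon/10$, and repeat with $\nu,\nu'$ exchanged. For (b), take $b=1$ and $\lambda=\frac12\log L$. For (c), sum the bound $\mathbb Ee^{\bar\nu(D)-2Lm\mu(D)}\le1$ over $\mathfrak D$. ∎

We say that $F$ *approximates $h$ at level $\eta$* if, at every pooled sample point $z$,
$$F(z)=0\ \text{ when }|h(z)|\le\eta/2,\qquad \mathsf E\,|F(z)-\psi(h(z)/\eta)|\le3\varepsilon .$$
An example is $F=\psi(h'/\eta)$ with $\|h-h'\|_\infty\le\varepsilon\eta$. For $L=2$, part (a) then gives
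$$|(\nu-\nu')\psi(h/\eta)|\le4\varepsilon\,\bar\nu(|h|>\eta/2)+10\varepsilon^{-1}(\operatorname{cost}(F)+Y).\tag{2.2}$$

By *averaging out $\nu'$* we mean taking conditional expectation given $\nu$, separately for each signal. If $f$ depends only on the signal, this replaces $\nu'(f)$ by $(L-1)m\,\mu(f)$ and $Y$ by another $Y$.

### 2.4 Entropic descent

For a distribution $\pi$ on $\{\pm1\}\times G$, put $h_\pi=\sum_{u,\xi}\pi(u,\xi)\,u\chi_\xi$. For a distribution $\rho$ on $G$, let $\rho^\pm$ be its product with a uniform sign. The *correction* of $\pi$ at $(z,\omega)\in G\times\{\pm1\}$ with step $t$ is the distribution $\pi'\propto\pi(u,\xi)e^{t\omega u\chi_\xi(z)}$. Corrections commute.

The following facts are essentially those of [3, Section 2].

**Lemma 2.2 (Descent).**

(a) If $\|\hat h\|_1\le1$ and $\sum_\xi\hat h(\xi)^2/\rho(\xi)\le\Lambda$, where $\Lambda\ge1$, then $h=h_\beta$ for some $\beta$ with $\mathrm{KL}(\beta\|\rho^\pm)\le\log(6\Lambda)$.

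(b) For every $\beta$, $\ \mathrm{KL}(\beta\|\pi')\le\mathrm{KL}(\beta\|\pi)-t\omega(h_\beta-h_\pi)(z)+t^2/2$.

*Proof.* For (a), take $\beta(u,\xi)=(u\hat h(\xi))_++(1-\|\hat h\|_1)\rho^\pm(u,\xi)$. Jensen's inequality and the triangle inequality give
$$\mathrm{KL}(\beta\|\rho^\pm)\le\log\sum\beta^2/\rho^\pm\le2\log(\sqrt{2\Lambda}+1)\le\log(6\Lambda).$$
For (b), Hoeffding's lemma bounds the logarithm of the normalizing constant by $t\omega h_\pi(z)+t^2/2$. ∎

## 3 Structure of sparse QTTs

### 3.1 Cosets in the support

For a subspace $V\le G$, let $V_j^-$ and $V_j^+$ be its subspaces of vectors supported on the first $j$ and the last $d-j$ coordinates. The *width* of $V$, and of each of its cosets, is
$$w(V)=\max_j\frac{|V|}{|V_j^-|\,|V_j^+|}.$$
This is the largest number of states in a layer of the minimal trellis of $V$.

**Lemma 3.1 (Rank bounds width).** Let $T$ be the support of a vector in $\Sigma_{q,r}$. If a coset $Q$ of $V$ satisfies $|Q|\le q$ and $|T\cap Q|\ge q/\Lambda$, then $w(V)\le r(r+1)\Lambda^2$.

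*Proof.* Fix a cut $j$ and draw $r+1$ independent uniform points $(u_a,v_a)$ from $T\cap Q$. The matrix $(x(u_a,v_b))_{a,b}$ has nonzero diagonal and rank at most $r$, so it has a nonzero off-diagonal entry. By symmetry,
$$\mathbb P\big((u_1,v_2)\in T\big)\ge\frac1{r(r+1)}.$$
Each value of $u_1$ has probability at most $|V_j^+|\Lambda/q$, and each value of $v_2$ has probability at most $|V_j^-|\Lambda/q$. By independence and $|T|\le q$, the left side is at most $|V_j^-||V_j^+|\Lambda^2/q$. Now use $|V|\le q$. ∎

**Lemma 3.2 (Counting).** At most $(4w^2)^d$ subspaces have width at most $w$.

*Proof.* We use a minimal-span basis [9]. The *span* of a nonzero vector is the distance between its first and last nonzero positions. Choose a basis with the least total span. Its first positions are distinct, since otherwise adding the shorter of two vectors to the longer would reduce the total. Its last positions are distinct for the same reason.

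Consequently each $V_j^\pm$ is generated by the basis vectors it contains. At most $\sigma=\lfloor\log_2w\rfloor$ basis vectors therefore cross any cut, so the total span is at most $\sigma d$. There are at most $2^d$ choices of first positions, $2^{(\sigma+1)d}$ choices of spans, and $2^{\sigma d}$ choices of remaining entries. ∎

Supports that meet no coset densely behave differently. Fix $\kappa=3000$.

**Lemma 3.3 (Unstructured spectra).** Let $\theta\le\tau$ and $|U|\le q$. Suppose that every coset of size at most $q$ contains at most $\theta^{\kappa/2}q$ points of $U$. If $f$ has spectrum in $U$ and $\|f\|_2^2\le1/q$, then
$$\mu(|f|>\theta^2)\le\theta^2/q .$$

*Proof.* Assume $U\neq\emptyset$. Write the number of solutions of $\xi_1+\xi_2=\xi_3+\xi_4$ in $U$ as $q^3/K$. Then $K\ge1$, $|U|\ge qK^{-1/3}$, and there are at least $|U|^3/K$ solutions. We apply two theorems, with absolute constants $c,C$.

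- By [13, Theorem 1.2], a set with at least $|U|^3/K$ solutions contains $U'$ with $|U'|\ge\frac34K^{-1/2}|U|$ and $|U'+U'|\le CK^4|U'|$.
- By [7, Theorem 1.2], a set $U'\subseteq\mathbb F_2^d$ with $|U'+U'|\le K'|U'|$ is covered by $2K'^{12}$ cosets of a subspace of size at most $|U'|$.

Some coset of size at most $q$ thus contains at least $cqK^{-49}$ points of $U$. Hence $K\ge c'\theta^{-1500/49}$.

Split $f=f_1+f_2$, where $f_1$ keeps the coefficients of magnitude at most $K^{1/6}/q$. Counting solutions gives $\|f_1\|_4^4\le K^{-1/3}/q$. Also $\|f_2\|_\infty\le\|\hat f_2\|_1\le qK^{-1/6}\|f\|_2^2\le K^{-1/6}$, so $\|f_2\|_4^4\le K^{-1/3}/q$. Since $1500/147>10$ and $\theta$ is small,
$$\|f\|_4^4\le16K^{-1/3}/q\le\theta^{10}/q.$$
Markov's inequality completes the proof. ∎

For $\Lambda\ge1/\tau$, let $\mathfrak C_\Lambda$ be the family of cosets with size at most $q$ and width at most $\Lambda^3$. Lemma 3.2 gives $|\mathfrak C_\Lambda|\le\Lambda^{7d}$.

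A *$\Lambda$-atom* is a function $h$ with spectrum in a member of $\mathfrak C_\Lambda$ such that
$$\|\hat h\|_1\le1,\qquad\|h\|_2^2\le\Lambda/q.$$
Let $\mathfrak F_\Lambda$ be the convex hull of the $\Lambda$-atoms. It contains $0$.

**Lemma 3.4 (Decomposition).** Every $g\in\mathfrak G$ is a finite sum $g=\sum_ia_ih_i$ of terms with disjoint spectra, where $a_i>0$, $\sum_ia_i\le1$ and $\|\hat h_i\|_1\le1$. There are numbers $1\le\Lambda_1\le\Lambda_2\le\dots\le q$ with the following properties.

(a) If $\Lambda\ge\max(\Lambda_i,1/\tau)$, then $h_i$ is a $\Lambda$-atom on a coset of size at least $q/\Lambda$.

(b) If $\theta\le\tau$ and $f$ is a sum of some of the terms with $\Lambda_i>\theta^{-\kappa/2}$, then $\mu(|f|>\theta^2)\le\theta^2/q$.

*Proof.* Partition the spectrum greedily. At step $i$, let $T_i$ be a largest intersection of the remaining spectrum with a coset of size at most $q$. Let $g_i$ be the part of $g$ with spectrum $T_i$, and set
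$$\Lambda_i=q/|T_i|,\qquad a_i=|T_i|^{1/2}\|g_i\|_2,\qquad h_i=g_i/a_i .$$
Cauchy–Schwarz gives $\sum_ia_i\le1$ and $\|\hat h_i\|_1\le1$, and $\|h_i\|_2^2=\Lambda_i/q$ by definition. Part (a) follows from Lemma 3.1, since $r(r+1)\le1/\tau$. Part (b) follows from the greedy choice and Lemma 3.3. ∎

We fix one such decomposition for each $g$, independently of the samples.

### 3.2 Tensor powers

Covering estimates for tensor trains contain a factor $\log d$, which we cannot afford at bounded rank. The next lemma avoids it. It bounds a Shtarkov sum [16] by the dimension of a span of tensor powers, a device familiar from quantum information [5].

**Lemma 3.5 (Tensor-power bounds).**

(a) Given $n$ independent uniform points, the probability that some $g\in\mathfrak G$ has $|g|>\eta$ at all of them is at most $(q\eta^2)^{-n}(n+1)^{2dr^2}$.

(b) For each $K\ge1$ there is a fixed subprobability measure on $K$-tuples of signed characters with the following property. Suppose $|\hat f|\le|\hat g|$ for some $g\in\mathfrak G$. Then there is a random tuple with relative entropy at most $2K+2dr^2\log(K+1)$ from this measure, whose average $\tilde f$ satisfies
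$$\mathbb P\big(|\tilde f(z)-f(z)|\ge t\big)\le2e^{-Kt^2/2}\qquad(z\in G,\ t>0).$$

*Proof.* Let $S_n(\xi_1,\dots,\xi_n)=\sup\prod_ax(\xi_a)^2$, the supremum being over unit vectors of QTT rank at most $r$.

The tensor $\mathbf x^{\otimes n}$ is a polynomial in at most $2dr^2$ core entries, of degree at most $n$ in each. It therefore lies in a fixed space $W$ of dimension at most $(n+1)^{2dr^2}$. A squared coordinate of a unit vector in $W$ is at most the corresponding diagonal entry of the orthogonal projector onto $W$. Taking the trace gives
$$\sum S_n\le(n+1)^{2dr^2}.$$

For (a), the unit vector $\mathbf H\mathbf x=\sqrt{q/N}\,g$ has QTT rank at most $r$. Every tuple in question thus has $S_n\ge(q\eta^2/N)^n$, which bounds the number of such tuples.

For (b), use the measure $(K+1)^{-2dr^2}S_K$ with uniform signs. Apply Lemma 2.2(a) to $f$ with $\rho(\xi)=x(\xi)^2$ and $\Lambda=1$, and draw $K$ independent elements from $\beta$. Since $S_K\ge\rho^{\otimes K}$, the relative entropy is at most $K\log6+2dr^2\log(K+1)$. The tail bound is Hoeffding's inequality. ∎

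## 4 Analysis of the sampled energy

### 4.1 Large amplitudes

We encode a function in $\mathfrak F_\Lambda$ by two descents. The first has potential $O(\log\Lambda)$ and pays $O(d)$ per correction. It locates the large values in a set of small measure. The second has potential $O(d)$ and works inside that set, where it pays $O(\log\Lambda)$ per correction.

**Lemma 4.1 (Two-stage encoding).** Let $\Lambda\ge1/\tau$ and $2\le L\le\Lambda$. There are priors, one for each level $\eta\ge1/\Lambda$, such that every $h\in\mathfrak F_\Lambda$ has approximations $F_\eta$ at these levels with
$$\sum_{\eta\ge1/\Lambda}\eta^2\operatorname{cost}(F_\eta)\lesssim d\log\Lambda+Y .$$

*Proof.* The atoms on a fixed coset form a convex set. We can therefore write $h=\sum_{Q\in\mathfrak C_\Lambda}\alpha_Qh_Q$, where $\alpha$ is a probability vector and $h_Q$ is an atom on $Q$. In each step below, levels are processed in decreasing order, and distributions are carried over from one level to the next.

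**Step 1: descent within cosets.** Start with $\pi_Q$ uniform on $\{\pm1\}\times Q$. By Lemma 2.2(a), $h_Q=h_{\beta_Q}$ with $\mathrm{KL}(\beta_Q\|\pi_Q)\le\log(6\Lambda)$.

At level $\eta$, repeat the following as long as some $(z,\omega)\in G\times\{\pm1\}$ satisfies
$$\omega\Big(h-\sum_Q\alpha_Qh_{\pi_Q}\Big)(z)>\eta/2 .$$
Correct every $\pi_Q$ at $(z,\omega)$ with step $\eta/2$. Then replace it by the minimizer of $\mathrm{KL}(\cdot\,\|\,\pi_Q)$ on the closed convex set $\{\pi:\|h_\pi\|_2^2\le\Lambda/q\}$. This set contains $\beta_Q$, so the projection does not increase $\mathrm{KL}(\beta_Q\|\pi_Q)$, by the Pythagorean inequality [6].

By Lemma 2.2(b), each repetition lowers $\sum_Q\alpha_Q\mathrm{KL}(\beta_Q\|\pi_Q)$ by at least $\eta^2/8$. The numbers $n_\eta$ of repetitions thus satisfy
$$\sum_\eta\eta^2n_\eta\le8\log(6\Lambda).\tag{4.1}$$
The list of pairs $(z,\omega)$ determines every $\pi_Q$ without knowledge of $\alpha$. Its level-$\eta$ part has a prefix code of $(d+2)n_\eta+1$ bits.

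**Step 2: localization.** Using the distributions at the end of level $\eta$, put $D_Q=\{|h_{\pi_Q}|>\eta/4\}$. Then $\mu(D_Q)\le16\Lambda/(\eta^2q)$. If $|h(z)|>\eta$, then $\sum_Q\alpha_Q|h_{\pi_Q}(z)|>\eta/2$, so the cosets with $z\in D_Q$ have total $\alpha$-mass at least $\eta/4$.

Draw $J=\lceil4\eta^{-1}\log(1/\varepsilon)\rceil$ independent cosets from $\alpha$, and let $B_\eta$ be the union of their sets $D_Q$. Each point with $|h|>\eta$ lies in $B_\eta$ with probability at least $1-\varepsilon$. Naming the cosets takes length at most $7Jd\log\Lambda$.

Since $\Lambda$ is large, $\mu(B_\eta)\le\Lambda^5/q$. By (4.1), the possible sets $B_\eta$ form a deterministic family with at most $e^{\Lambda^3d}$ members. Lemma 2.1(c) and $M\le\Lambda d$ give
$$\bar\nu(B_\eta)\le3\Lambda^7d+Y.\tag{4.2}$$

**Step 3: descent on the localized samples.** Start a new distribution $\pi$, uniform on $\{\pm1\}\times G$. At level $\eta$, as long as a pooled sample point $z\in B_\eta$ has $|h(z)-h_\pi(z)|>\varepsilon\eta$, correct $\pi$ there with the sign of the error and step $\varepsilon\eta$. By Lemma 2.2, the numbers $n'_\eta$ of corrections satisfy
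$$\sum_\eta\eta^2n'_\eta\le2\varepsilon^{-2}\log(6N).\tag{4.3}$$

Because corrections commute, it is enough to record a multiplicity for each of at most $2\bar\nu(B_\eta)$ pairs $(z,\omega)$. Give multiplicity $n$ the prior weight $(1-\Lambda^{-7})\Lambda^{-7n}$. By (4.2), the record has length at most
$$7n'_\eta\log\Lambda+4\Lambda^{-7}\bar\nu(B_\eta)\le7n'_\eta\log\Lambda+12d+Y.$$

At the end of level $\eta$, set $F_\eta=\mathbf 1_{B_\eta}\psi(h_\pi/\eta)$. At a sample point in $B_\eta$, its error is at most $4\varepsilon/3$, and it vanishes if $|h|\le\eta/2$. Omitting a point from $B_\eta$ matters only if $|h|>\eta$, and then happens with probability at most $\varepsilon$. Thus $F_\eta$ approximates $h$ at level $\eta$.

**Total cost.** The data recorded at level $\eta$ have length
$$\ell_\eta\lesssim dn_\eta+\eta^{-1}d\log\Lambda+n'_\eta\log\Lambda+Y.$$
The function $F_\eta$ is determined by $\bar\nu$ and the data of levels $\eta'\ge\eta$. For every outcome of the draws, (4.1) and (4.3) give
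$$\sum_\eta\eta^2\sum_{\eta'\ge\eta}\ell_{\eta'}\le\frac43\sum_\eta\eta^2\ell_\eta\lesssim d\log\Lambda+Y .\qquad ∎$$

The later terms in Lemma 3.4 are more expensive to encode, but they are rarely large. Lemma 2.1(b) lets these two effects cancel. Put $\Phi(t)=(t^2-\tau^2)_+$.

**Lemma 4.2 (Large amplitudes).** For $L=2$ and all $g\in\mathfrak G$,
$$|(\nu-\nu')\Phi(g)|\le552\,\varepsilon\,\bar\nu(g^2)+Yd\log(1/\tau).$$

*Proof.* Let $\tau_j=\tau^{2^j}$ and $\Gamma_j=\tau_j^{-\kappa}$ for $j\ge0$. In Lemma 3.4, let $g^{(0)}$ collect the terms with $\Lambda_i\le\Gamma_0$. For $j\ge1$, let $g^{(j)}$ collect those with $\Gamma_{j-1}<\Lambda_i\le\Gamma_j$. Only indices $j\le d$ occur.

**The structured part.** Since $g^{(0)}\in\mathfrak F_{\Gamma_0}$, Lemma 4.1 together with (2.1) and (2.2) gives
$$|(\nu-\nu')\Phi(g^{(0)})|\le64\varepsilon\,\bar\nu\big(|g^{(0)}|^2\mathbf 1_{|g^{(0)}|>\tau/2}\big)+Yd\log(1/\tau).\tag{4.4}$$

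**The remainder.** For $1\le j\le d$, let $b_j$ be $2^{-j}$ plus the sum of the weights $a_i$ in $g^{(j)}$. Then $\sum_jb_j\le2$ and $f_j=g^{(j)}/b_j\in\mathfrak F_{\Gamma_j}$. Since $\Gamma_{j-1}=\tau_j^{-\kappa/2}$ and $b_j\tau_j/2\ge\tau_j^2$, Lemma 3.4(b) yields
$$\mu(|f_j|>\tau_j/2)\le\tau_j^2/q.\tag{4.5}$$

Temporarily take $L=1/\tau_j$ and apply Lemma 4.1 to $f_j$ with $\Lambda=\Gamma_j$. At sample points with $|f_j|>2\eta$ we have $\mathsf EF_\eta\ge1-3\varepsilon\ge1/2$. Lemma 2.1(b) therefore gives
$$\nu(|f_j|>2\eta)\le2\nu'(|f_j|>\eta/2)+4(\operatorname{cost}(F_\eta)+Y)/\log L .$$
For $|t|\le1$ we have $(|t|-2\tau_j)_+^2\le\sum_{\eta\ge\tau_j}16\eta^2\mathbf 1_{|t|>2\eta}$. Sum with these weights, use $\log\Gamma_j=\kappa\log L$, and average out $\nu'$. By (4.5),
$$\nu\big((|f_j|-2\tau_j)_+^2\big)\lesssim M\tau_j+d+Y_j\lesssim d+Y_j,\qquad \mathbb EY_j\lesssim1 .$$

Put $R=\sum_{j=1}^db_j(|f_j|-2\tau_j)_+$, a function determined by $g$. The triangle inequality in $L_2(\nu)$ gives $\nu(R^2)\lesssim d+\sum_jY_j$. The same bound holds for an independent copy of $\nu$. Returning to $L=2$, we have
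$$\bar\nu(R^2)\le Yd,\qquad|g-g^{(0)}|\le4\tau^2+R\le\varepsilon\tau+R .$$

**Combining the parts.** Let $u=\max(|g|,|g^{(0)}|)$. Points with $u\le\tau/2$ contribute neither to $\Phi(g)$ nor to (4.4). At the other points, $|g-g^{(0)}|\le2\varepsilon u+R$. There we obtain $u^2\le8(g^2+R^2)$ and
$$|\Phi(g)-\Phi(g^{(0)})|\le2u(2\varepsilon u+R)\le5\varepsilon u^2+R^2/\varepsilon .$$
Summing over $\bar\nu$ and adding (4.4) proves the claim. ∎

### 4.2 Small amplitudes

Below level $\tau$ we can afford a cost polynomial in $r$, provided that it grows more slowly than $\eta^{-2}$. Define
$$c_\eta=\frac{r^2\log(1/\eta)}{\eta}+\frac{\mathbf 1_{\eta>1/\log(2d)}}{\eta^3\log(2d)}.$$
Geometric summation and $r^2\tau\le1$ give
$$\sum_{\eta<\tau}\eta^2c_\eta\lesssim\log(1/\tau).\tag{4.6}$$

**Lemma 4.3 (Small amplitudes).** For $L=2$, every level $\eta<\tau$, and all $g\in\mathfrak G$,
$$|(\nu-\nu')\psi(g/\eta)|\le4\varepsilon\,\bar\nu(|g|>\eta/2)+Yd\,c_\eta .$$

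*Proof.* First suppose $\eta\le1/\log(2d)$. For $0<t\le1$, any set of unit vectors of QTT rank at most $r$ contains a Euclidean $t$-net of size at most $(Cd\sqrt r/t)^{2dr^2}$; see [15, Lemma 4.2] and [12]. Take $t=\varepsilon\eta/2$ for the unit vectors of $\Sigma_{q,r}$. Differences are $2q$-sparse, so this gives an $\varepsilon\eta$-net of $\mathfrak G$ in the supremum norm. The logarithm of its size is $\lesssim dr^2/\eta$. The claim follows from (2.2) with the uniform prior on the net.

From now on, $\eta>1/\log(2d)$. Then $\log(2d)>1/\tau$, so $d$ is large, and $\Lambda:=\eta^{-\kappa}\le d^{1/4}$. Put $g_{\ge i}=\sum_{l\ge i}a_lh_l$ and
$$E_i=\{|g|>\eta\}\cap\{|h_i|>\eta/4\}\cap\{|g_{\ge i}|>\eta/2\}.$$
We claim that
$$\sum_ia_i\mathbf 1_{E_i}(z)\ge\eta/4\qquad\text{whenever }|g(z)|>\eta.\tag{4.7}$$
Indeed, let $i_0$ be the first index with $|g_{\ge i_0}(z)|\le\eta/2$, allowing the empty tail. Then $\sum_{i<i_0}a_i|h_i(z)|\ge\eta/2$. The terms with $|h_i(z)|\le\eta/4$ contribute at most $\eta/4$, and each other term is at most $a_i\mathbf 1_{E_i}(z)$.

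**Step 1: covering the sampled points of $E_i$.** Let $\Lambda\le\Gamma\le d^{1/4}$ and $2\le L\le\Gamma$. Let $\mathfrak B_\Gamma$ consist of all sets $\{z_1,\dots,z_n\}+V^\perp$ such that:

- $w(V)\le\Gamma^3$ and $|V|\ge q/\Gamma$;
- $0\le n\le\Gamma^2$, and $z_1,\dots,z_n$ are distinct pooled sample points at which a single member of $\mathfrak G$ has magnitude greater than $\eta$.

This family depends only on $\bar\nu$. By Lemma 3.5(a), the expected number of admissible tuples is at most
$$\sum_{n\le\Gamma^2}(LM/\eta^2)^n(n+1)^{2dr^2}.$$
Here $LM/\eta^2\le d^2$ and $\Gamma^2\le\sqrt d$, so the logarithm of this sum is $\lesssim dr^2\log\Gamma$. Lemma 3.2 counts the subspaces $V$. Together with Lemma 2.1(c), it also shows that each coset of such a $V^\perp$ holds at most $3\Gamma^3d+Y$ pooled points. Using $\log X\le\log\mathbb EX+X/\mathbb EX$ with $X=|\mathfrak B_\Gamma|$, we conclude that
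$$\log|\mathfrak B_\Gamma|\lesssim dr^2\log\Gamma+Y,\qquad\bar\nu(B)\le\Gamma^6(d+Y)\quad(B\in\mathfrak B_\Gamma).\tag{4.8}$$

If $\Lambda_i\le\Gamma$, some $B_i\in\mathfrak B_\Gamma$ contains all pooled points of $E_i$. To see this, let $V$ be the direction of the coset in Lemma 3.4(a). The function $|h_i|$ is constant on cosets of $V^\perp$, each of which has measure at least $1/q$. Since
$$\mu(|h_i|>\eta/4)\le16\Gamma/(\eta^2q)\le\Gamma^2/q,$$
the set $E_i$ meets at most $\Gamma^2$ of these cosets. Choose one pooled point of $E_i$ from each coset that contains one.

**Step 2: terms with $\Lambda_i>\Lambda$.** Choose $1\le j\le d$ so that $\theta=\eta^{2^j}$ and $\Gamma=\theta^{-\kappa}$ satisfy $\sqrt\Gamma<\Lambda_i\le\Gamma$. Temporarily take $L=1/\theta$. Apply Lemma 3.5(b) to $f=g_{\ge i}$, and call $|\tilde f(z)-f(z)|\ge\eta/8$ a *failure* at $z$. We use $F=\mathbf 1_B\mathbf 1_{|\tilde f|>3\eta/8}$, with $B$ and $K$ chosen as follows.

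- If $\Gamma\le d^{1/4}$, take $B=B_i$, with the uniform prior on $\mathfrak B_\Gamma$. Choose $K\lesssim\eta^{-2}\log\Gamma\le\Gamma$ so that the failure probability is at most $\Gamma^{-6}$. Then $\operatorname{cost}(F)\lesssim dr^2\log\Gamma+Y$.
- If $\Gamma>d^{1/4}$, take $B=G$. Since $L\le\Gamma\le N^2$ and $m\le Nd\log(2d)$, some $K\lesssim\eta^{-2}d$ makes the failure probability at most $1/(Lm)$. Then $\operatorname{cost}(F)\lesssim\eta^{-2}d+dr^2\log d$.

In both cases,
$$\mathsf E\nu(F)\ge\tfrac12\nu(E_i),\qquad\mathsf E\nu'(F)\le\nu'(|f|>\eta/4)+d+Y.$$
Lemma 3.4(b) gives $Lm\,\mu(|f|>\eta/4)\le M\theta\le d$. Apply Lemma 2.1(b), use $\log\Gamma=\kappa\log L$, and average out $\nu'$. This gives
$$\nu(E_i)\lesssim d\big(r^2+\eta^{-2}/\log(2d)\big)+Y_j,\qquad\mathbb EY_j\lesssim1 .$$
The priors depend on $j$ but not on $g$ or $i$. Replacing $Y_j$ by $\sum_{j\le d}Y_j$ therefore gives one bound for all $g$ and all these terms. The same bound holds for an independent copy of $\nu$.

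Return to $L=2$, and let $X$ be the set where $\sum_{\Lambda_i>\Lambda}a_i\mathbf 1_{E_i}\ge\eta/8$. Then
$$\bar\nu(X)\le\frac8\eta\max_{\Lambda_i>\Lambda}\bar\nu(E_i)\le Yd\,c_\eta .\tag{4.9}$$

**Step 3: terms with $\Lambda_i\le\Lambda$.** Make $J=\lceil8\eta^{-1}\log(1/\varepsilon)\rceil\le\Lambda$ independent draws. Each draw returns $B_i\in\mathfrak B_\Lambda$ with probability $a_i$ for each of these terms, and the empty set otherwise. Let $B$ be the union of the draws.

By (4.7), each pooled point outside $X$ with $|g|>\eta$ lies in $B$ with probability at least $1-\varepsilon$. By (4.8), $\bar\nu(B)\le\Lambda^7(d+Y)$.

Independently apply Lemma 3.5(b) to $g$. Choose $K\lesssim\eta^{-2}\log\Lambda\le\Lambda$ so that $|\tilde g(z)-g(z)|>\varepsilon\eta$ has probability at most $\Lambda^{-7}$. The expected number of pooled points of $B$ at which this happens is at most $d+Y$. Hence $F=\mathbf 1_B\psi(\tilde g/\eta)$ satisfies
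$$\mathsf E\bar\nu\big(|F-\psi(g/\eta)|\big)\le3\varepsilon\,\bar\nu(|g|>\eta/2)+\bar\nu(X)+d+Y,$$
$$\mathsf E\bar\nu(F)\le\bar\nu(|g|>\eta/2)+d+Y .$$
Its cost is at most
$$J\log|\mathfrak B_\Lambda|+2K+2dr^2\log(K+1)\le Yd\,c_\eta .$$
Lemma 2.1(a) and (4.9) finish the proof. ∎

## 5 Restricted isometry and uniqueness

### 5.1 RIP for sparse QTTs

**Theorem 5.1 (Uniform RIP).** For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $d,r\ge2$, $2\le q\le N$ and $\delta\in(0,1)$. If
$$m\ge C_\varepsilon\,q\Big(d\log\min\{r,q,2N/q\}+\log\frac1\delta\Big),$$
then, with probability at least $1-\delta$,
$$\big|\|\mathbf A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\varepsilon\|\mathbf x\|_2^2\qquad\text{for all }\mathbf x\in\Sigma_{q,r}.$$

*Proof.* It suffices to obtain distortion at most an absolute constant times $\varepsilon$, for small $\varepsilon$. Let $Z=\sup_{g\in\mathfrak G}|\nu(g^2)-M|$.

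**The bound in terms of $r$.** Assume first that $M\le d/\tau$. Lemmas 4.2 and 4.3, with (2.1) and (4.6), give
$$|(\nu-\nu')(g^2)|\le616\,\varepsilon\,\bar\nu(g^2)+Yd\log(1/\tau).\tag{5.1}$$
Averaging out $\nu'$ gives $Z\le616\varepsilon(Z+2M)+Yd\log(1/\tau)$. For $\varepsilon\le1/1232$, it follows that
$$\mathbb EZ\le2464\,\varepsilon M+C'_\varepsilon\,d\log(1/\tau).$$

Take $M_0=\lceil\varepsilon^{-1}C'_\varepsilon d\log(1/\tau)\rceil$. Since $C'_\varepsilon$ does not depend on $\tau_0$, a sufficiently small $\tau_0$ ensures $M_0\le d/\tau$. Thus $\mathbb EZ/M\le2465\varepsilon$ at $m=qM_0$.

An empirical mean is the average of its leave-one-out means, so $\mathbb EZ/M$ is nonincreasing in $m$. The bound therefore holds for all $m\ge qM_0$. With $\tau_0$ now fixed, $M_0=O_\varepsilon(d\log r)$.

**The other two bounds.** Every $q$-sparse vector has QTT rank at most $q$, so $r$ may be replaced by $q$.

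For $2N/q$, plain entropic descent as in [3] suffices. Start from the uniform distribution, for which Lemma 2.2(a) gives potential at most $\log(6N/q)$. At each level, correct at arbitrary points of $G$ with step $\varepsilon\eta$ until $\|g-h_\pi\|_\infty\le\varepsilon\eta$. Each correction takes $d+2$ bits and lowers the potential by at least $\varepsilon^2\eta^2/2$. The approximations $F_\eta=\psi(h_\pi/\eta)$ thus satisfy $\sum_\eta\eta^2\operatorname{cost}(F_\eta)\lesssim d\log(6N/q)$.

By (2.1) and (2.2), inequality (5.1) then holds for every $m$ with $\log(6N/q)$ in place of $\log(1/\tau)$. In all three cases, $\mathbb EZ\le2465\varepsilon M$ under the hypothesis of the theorem.

**Probability.** The centered functions $\pm(g^2-1/q)$ are bounded by $1$ and have variance at most $1/q$. Bousquet's inequality [2] therefore gives
$$\mathbb P\Big(Z>\mathbb EZ+\sqrt{2t(M+2\mathbb EZ)}+t/3\Big)\le e^{-t}.$$
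Take $t=\log(1/\delta)$, which is at most $\varepsilon^2M$ when $C_\varepsilon$ is large. ∎

**Remark 5.2 (Comparison with earlier bounds).** Shao's model class is contained in $\Sigma_{q,r}$ with $q=\min(k2^s,N)$. Theorem 5.1 reduces (1.1) to $O(q\log N\log r)$ on that class.

For $r\ge q$, the threshold has order $q\log q\log(2N/q)$, in agreement with [1, 3]. For $q=\sqrt N$ and bounded $r$, both [3] and [15] require order $q\log^2N$ rows, whereas Theorem 5.1 requires order $q\log N$.

### 5.2 A matching lower bound

The result of [1] assumes that both the dimension and the codimension of the subspace are at least a multiple of the logarithm of the ambient dimension. We need small values too, so we repeat the second-moment argument with affine subspaces and a fixed sample size.

**Lemma 5.3 (Unsampled affine subspaces).** There is an absolute $c_0>0$ with the following property. Let $j\ge1$, $k\ge0$ and $t\le c_02^jj(k+1)$. With probability at least $7/8$, a sample of $t$ independent uniform points of $\mathbb F_2^{j+k}$ misses some affine subspace of codimension $j$.

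*Proof.* Let $X$ count the missed affine subspaces, and put $p=2^{-j}$. For independent uniform affine subspaces $W,W'$ of codimension $j$,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\Big(1+\frac{\mu(W\cap W')-p^2}{(1-p)^2}\Big)^t,$$
where $\mu$ is now uniform on $\mathbb F_2^{j+k}$. A term can exceed $1$ only if $\dim(W\cap W')=k-i$ with $0\le i\le\min(j-1,k)$.

Put $D_i=(j-i)(k+1-i)$. The Gaussian binomial coefficients satisfy $2^{b(a-b)}\le\binom ab_2\le4\cdot2^{b(a-b)}$. The probability of intersection dimension $k-i$ is therefore
$$\frac{2^i\binom ki_2\;2^{i^2}\binom ji_2}{2^j\binom{j+k}j_2}\le16\cdot2^{-D_i}.$$
Moreover, $D_i\ge j(k+1)/(i+1)^2\ge\frac49\,2^{-i}j(k+1)$. The corresponding term is thus at most $\exp(4tp2^{-i})\le e^{9c_0D_i}$.

The $D_i$ are distinct positive integers. For small $c_0$,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+16\sum_{D\ge1}2^{-D}(e^{9c_0D}-1)\le\frac87 .$$
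Now use $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

**Theorem 5.4 (Low-rank sparse null vectors).** There is an absolute $c>0$ such that, for all $d,r\ge2$ and $2\le q\le N$, the following holds. If $m\le c\,m_*(q,r)$, then with probability at least $3/4$ the kernel of $\mathbf A$ contains a nonzero member of $\Sigma_{q,r}$.

*Proof.* Put $a=\lfloor\log_2q\rfloor$, $b=d-a$ and $\sigma=\min\{a,b,\lfloor\log_2r\rfloor\}$. Then $m\le2c\,2^ad(\sigma+1)$.

We find an unsampled affine subspace $W$ of codimension $a$. The vector $\mathbf x=\mathbf H\mathbf 1_W$ then has $2^a\le q$ nonzero entries and satisfies $\mathbf A\mathbf x=0$. It remains to choose $W$ so that the rank is small.

*Case $a\le b$.* Here $\sigma\ge1$ and $b\ge d/2$. Consider the subcube on which the first $a-\sigma$ coordinates vanish. By Markov's inequality, with probability at least $7/8$ it receives at most $8m2^{\sigma-a}$ samples. Conditional on their number, these are independent and uniform in the subcube. For small $c$, Lemma 5.3 applies with $(j,k)=(\sigma,b)$ and gives $W$. The vector $\mathbf x$ is a constant vector tensored with a $2^\sigma$-sparse vector.

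*Case $a>b$.* Project the samples onto the first $a+\sigma$ coordinates and apply Lemma 5.3 with $(j,k)=(a,\sigma)$. Let $W$ be the preimage of the missed affine subspace. Then $\mathbf 1_W$ is a $2^\sigma$-sparse vector tensored with a constant vector.

In both cases $\mathbf x$ is a sum of at most $2^\sigma\le r$ rank-one tensors. ∎

### 5.3 Uniqueness of noiseless recovery

**Corollary 5.5 (Uniqueness threshold).** There are absolute constants $c,C>0$ with the following properties.

(a) If $m\ge C\big(m_*(q,r)+q\log(1/\delta)\big)$, then with probability at least $1-\delta$ every $\mathbf x^\star\in\Sigma_{q,r}$ is the only member of $\Sigma_{q,r}$ with measurements $\mathbf A\mathbf x^\star$.

(b) If $m\le c\,m_*(q,r)$, then with probability at least $3/4$ no decoder recovers every member of $\Sigma_{q,r}$.

*Proof.* Differences of members of $\Sigma_{q,r}$ lie in $\Sigma_{\min(2q,N),2r}$, whose threshold is $O(m_*(q,r))$. Theorem 5.1 with $\varepsilon=1/2$ gives (a). For (b), the vector from Theorem 5.4 has the same measurements as $\mathbf 0$. ∎

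**Remark 5.6 (Canonical rank).** The null vectors in Theorem 5.4 have canonical (CP) rank at most $r$, and CP rank bounds QTT rank from above. The threshold (1.2) therefore also holds for $q$-sparse binary tensors of CP rank at most $r$.

## 6 Conclusion

For random Walsh–Hadamard measurements, a QTT rank bound replaces the sparsity by the rank inside one logarithm, and no larger saving is possible. Sparse null vectors still occur when $m$ is far above $q\log N$ but below the general sparse threshold. In that range, Theorems 5.1 and 5.4 show that their smallest QTT rank is $\exp(\Theta(m/(q\log N)))$ with constant probability.

Three limitations remain. The constants are large, and their dependence on $\varepsilon$ has not been optimized. The lower bound concerns $\Sigma_{q,r}$; a small interaction order restricts the available columns and can reduce the number of measurements further. Finally, Corollary 5.5 does not supply an efficient decoder, and we do not know whether one exists at this sample size.
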